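# The Price of the Pareto Front in General Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective learner is often asked to serve every trade-off between $S$ objectives from one dataset. Existing general guarantees for this task assume uniform convergence, which fails for many learnable problems. We remove this assumption. Consider any bounded learning problem in Vapnik's general setting for which some rule has excess risk $r(t)$ from $t$ examples, and let $m$ be the sample size at which $r$ reaches order $\epsilon$. Under a mild regularity condition on $r$, we show that $\widetilde O(m+Kr(K)/\epsilon^2)$ examples per objective, where $K=\min\{S,m\}$, suffice to learn the whole Pareto front with certified risks. No convexity, geometry or capacity bound is needed. In particular, all trade-offs together cost at most a factor $\widetilde O(1/\epsilon)$ more than one objective. For every regular learning curve, we also construct a problem on which the bound is tight, up to logarithmic factors and a constant factor in $\epsilon$. The proof rests on a structural fact: in every learnable problem, the loss function of every near-optimal hypothesis has a short description that is accurate in $L_1$.

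## 1 Introduction

**1) Background and motivation:** A model that serves several populations or tasks has a vector of risks $F=(F_1,\dots,F_S)$. The trade-off between these risks is often chosen after training, by someone who has inspected the available options. A guarantee for one fixed trade-off does not cover such a choice. What is needed is a guarantee for the whole Pareto front.

If empirical risks converge uniformly over the hypothesis class, the front comes at almost no extra cost (Súkeník and Lampert 2022). Outside binary classification and standard regression, however, learnability does not imply uniform convergence. High-dimensional stochastic convex optimization is the best-known example (Shalev-Shwartz et al. 2010; Feldman 2016). This leaves a basic question open:

> *If a problem is learnable for one objective, how many examples are needed to learn all trade-offs between $S$ objectives?*

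**2) Technical challenges:** **First**, the number of distinguishable preferences can be exponential in $S$, and the data may be misleading for some of them. A union bound over all outputs of a rule that uses $m$ examples gives only $\widetilde O(m/\epsilon^2)$. **Second**, sharper arguments usually rely on gradients, covering numbers or a combinatorial dimension. Here we know only that some learning rule works. **Third**, a worst-case trade-off requires control of every individual risk of a hypothesis, and these risks cannot all be estimated accurately.

**3) Main contributions:** We answer the question in the worst case over problems with a given learning curve.

- We give a reduction, *certified bagging* ($\mathsf{CBag}$), from front learning to single-objective learning. For a regular curve $r$ it needs
$$
n=\widetilde O\Big(m+\frac{K\,r(K)}{\epsilon^2}\Big),\qquad K=\min\{S,m\},\tag{1}
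$$
examples per objective (Theorem 5.4 and Corollary 5.5).
- We prove a matching lower bound for every regular curve and every $S\ge3$ (Theorem 5.6). It uses only Chebyshev preferences. When $S$ is large, weighted sums alone force the full factor $1/\epsilon$.
- We show that the loss of any hypothesis can be reconstructed from $k$ rounded values. The $L_1$ error is at most its excess risk plus a constant times the average of $r(1),\dots,r(k)$ (Lemma 5.3). This takes the place of uniform convergence.

## 2 Related Work

Cortes et al. (2020) and Súkeník and Lampert (2022) derive multi-objective guarantees from uniform bounds for each objective. Wegel et al. (2025b) formalize the task of learning a family of scalarizations simultaneously. They observe that, for VC classes, the labeled cost per objective is that of a single task up to logarithms, and they study when unlabeled data help. Wegel et al. (2025a) treat structured parametric models. These results need a capacity bound or parametric structure, and give no guarantee from learnability alone. Multi-distribution learning (Haghtalab et al. 2022; Peng 2024; Zhang et al. 2024) concerns one fixed min-max preference.

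The closest techniques come from single-objective learning. Shalev-Shwartz et al. (2010) prove by resampling that learnability forces the optimal empirical risk to converge, with a polynomial loss in the rate. Lemma 5.2 iterates their argument and avoids that loss. David et al. (2016) relate general learnability to approximate sample compression. Their schemes encode *some* good hypothesis, whereas we encode the loss function of *any* good hypothesis. For convex losses, Carmon et al. (2024) use nonnegative Bregman divergences to improve on uniform convergence near a minimizer. Lemma 5.3 plays a similar role without convexity.

We also use bagging (Breiman 1996), chaining (Dudley 1967), and the minimax forecaster (Cover 1965; Cesa-Bianchi et al. 1997; Cesa-Bianchi and Shamir 2011). Our lower bound uses the disjoint caps of Feldman (2016).

## 3 Pareto Front Learning: A Primer

**1) The general setting of learning:** A problem consists of a hypothesis set $\mathcal H$, an example space $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. Write
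$$
\ell_h=\ell(h,\cdot),\qquad Qf=\mathbb E_{z\sim Q}f(z),\qquad V(Q)=\inf_{h\in\mathcal H}Q\ell_h .
$$
We make the usual assumption that the rules and infima below are measurable.

**Definition 3.1 (Learning Curve).** A *curve* is a nonincreasing function $r:\{1,2,\dots\}\to(0,1]$ with $r(1)=1$ and $r(t)\to0$. It is *regular* if $t\,r(t)$ is nondecreasing. A problem *has curve $r$* if there is a possibly randomized rule $A$ with values in $\mathcal H$ such that
$$
\mathbb E\,Q\ell_{A(z_1,\dots,z_t)}\le V(Q)+r(t)
$$
for every $Q$ and $t$, where the $z_i$ are i.i.d. from $Q$.

Every learnable problem has a curve. Define
$$
m(\epsilon)=\min\{t:r(t)\le\epsilon\},\qquad R(t)=\sum_{i=1}^t r(i).
$$
Monotonicity gives $t\,r(t)\le R(t)$, and $R(at)\le aR(t)$ for positive integers $a$. If $r$ is regular, then also $R(t)\le t\,r(t)(1+\ln t)$.

**2) Objectives and data:** The objectives are unknown distributions $P_1,\dots,P_S$ on $\mathcal Z$. Different loss functions can be modeled by including the name of the loss in the example. The dataset $Z=(z_{i,s})$ has $n$ i.i.d. rows, with $z_{i,s}\sim P_s$. Entries within a row may be dependent, so shared samples and separate samples are both covered.

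As in multi-distribution learning, an output is a distribution $\pi$ on $\mathcal H$, with risks $F_s(\pi)=\mathbb E_{h\sim\pi}P_s\ell_h$. For convex losses, $\pi$ can be replaced by its mean. For $\lambda$ in the simplex $\Delta_S$, put $P_\lambda=\sum_s\lambda_sP_s$, and use the same notation for empirical distributions.

**3) Optimality criterion:** A *preference* is a function $\psi:\mathbb R^S\to\mathbb R$ that is coordinatewise nondecreasing and $1$-Lipschitz in $\ell_\infty$. Examples are the weighted sums $\lambda^\top v$ and the Chebyshev preferences $\max_s\gamma_s(v_s-v_s^0)$ with $\gamma\in[0,1]^S$.

**Definition 3.2 (Front Learning).** A learner *$(\epsilon,\delta)$-learns the front* if, for every row distribution, it returns a family $(\pi_\psi)$ such that, with probability at least $1-\delta$,
$$
\psi(F(\pi_\psi))\le\inf_\pi\psi(F(\pi))+\epsilon\qquad\text{for all preferences }\psi .
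$$

## 4 The Proposed $\mathsf{CBag}$ Algorithm

### 4.1 Preliminaries

**1) The basic idea:** For each weight vector $\lambda$, we run $A$ on a bootstrap sample from the $\lambda$-mixture of the data. We then use the unused rows to bound every risk of the output from above. An individual bound may be loose, but the $\lambda$-weighted average of the bounds will be nearly optimal. By minimax duality, mixing over $\lambda$ then serves every preference.

The bounds come from a chain of increasingly accurate descriptions of the output's loss function, which we now define.

**2) Loss sketches:** For $z=(z_1,\dots,z_k)$ and $a\in\{0,1\}^k$, let
$$
M(z,a)=\inf_{h\in\mathcal H}\sum_{i=1}^k a_i\,\ell(h,z_i).
$$
Write $M(z)$ when all $a_i=1$. Let $\Psi_t(a_1,\dots,a_t)$ be the average of $M(z,a)$ over $a_{t+1},\dots,a_k$. Given labels $y_1,y_2,\dots$, define recursively
$$
\hat y_t=\Psi_t(a_{<t},1)-\Psi_t(a_{<t},0),\qquad a_t=\mathbf 1\{\hat y_t>y_t\}.\tag{2}
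$$
Thus $\hat y_t=\hat y_t(z;y_{<t})$ is the average cost of adding $z_t$ to an empirical minimization problem. It lies in $[0,1]$.

To *sketch* a hypothesis $h$ on $z$, take $y_i=\lfloor k\,\ell(h,z_i)\rfloor/k$, draw $\theta$ uniformly from $[k]$, and return the function
$$
g(\zeta)=\hat y_\theta\big((z_1,\dots,z_{\theta-1},\zeta,z_{\theta+1},\dots,z_k);\,y_{<\theta}\big),\qquad\zeta\in\mathcal Z .
$$
For fixed $z$ and $\theta$ there are at most $(k+1)^k$ sketches, however large $\mathcal H$ is.

### 4.2 The $\mathsf{CBag}$ Algorithm

Fix $S,m\ge2$, $n\ge10m$ and $\delta\in(0,1)$. Put
$$
K=\min\{S,m\},\qquad J=\lceil\log_2K\rceil,\qquad L=\ln(Sn/\delta),\qquad\beta_j=12\cdot2^jL/n,
$$
and let $N=m+\sum_{j=1}^J2^j\le5m$. The *width* of a chain of functions $g_0,\dots,g_{J+1}$ under a distribution $\nu$ is
$$
w(\nu)=\sum_{j=0}^J\Big(3\sqrt{\beta_j\,\nu|g_{j+1}-g_j|}+8\beta_j\Big).
$$

**Algorithm 1: One trial of $\mathsf{CBag}$ with weights $\lambda$.**

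1. For $t\in[N]$, draw $i_t$ uniformly from $[n]$ and $\omega_t$ uniformly from $(0,1]$, all independently. Set $s_t=\min\{s:\lambda_1+\dots+\lambda_s\ge\omega_t\}$.
2. Split the examples $z_{i_t,s_t}$ into consecutive blocks of sizes $m,2,4,\dots,2^J$.
3. Let $h$ be the output of $A$ on the first block.
4. For $j\in[J]$, let $g_j$ be a sketch of $h$ on the $j$-th remaining block. Set $g_0=0$ and $g_{J+1}=\ell_h$.
5. Let $\hat P_s$ be the empirical distribution of column $s$ over the rows outside $I=\{i_1,\dots,i_N\}$.
6. Return $h$ and the vector $U$ with $U_s=\hat P_s\ell_h+w(\hat P_s)+1/n$.

Given $Z$, let $\pi_\lambda$ be the law of $h$, and let $u(\lambda)=\mathbb E[U\mid Z]$. The *certified front* $\mathcal C$ consists of all finite convex combinations of the pairs $(\pi_\lambda,u(\lambda))$. For a preference $\psi$, $\mathsf{CBag}$ selects a pair $(\pi,u)\in\mathcal C$ that minimizes $\psi(u)$. We make three remarks.

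**1)** The minimum exists. The map $u(\lambda)$ is polynomial in $\lambda$, so the convex hull of its range is compact.

**2)** The algorithm uses the curve $r$ only through the choice of $m$.

**3)** Our claims concern sample size. We make no claim about running time, since the general setting has no computational structure.

## 5 Sample Complexity Analysis

The upper bounds need one assumption. All proofs are in Appendix A.

**Assumption 5.1 (Learnability).** The problem $(\mathcal H,\mathcal Z,\ell)$ has curve $r$, attained by the rule $A$.

**1) The upper bound:** The first lemma limits how far the optimal empirical risk can fall below the optimal population risk.

**Lemma 5.2 (Optimism of the Empirical Optimum).** *Under Assumption 5.1, if $0\le t\le k$ and $z_1,\dots,z_t$ are i.i.d. from $Q$, then*
$$
t\,V(Q)-\mathbb E\,M(z_1,\dots,z_t)\le4R(k).
$$

This is a statement about optimal values only. Empirical minimizers may still overfit badly. Even so, it implies that sketches are accurate.

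**Lemma 5.3 (Near-Optimal Losses Are Compressible).** *Under Assumption 5.1, fix $Q$ and $h\in\mathcal H$. A sketch $g$ of $h$ on $k$ i.i.d. examples from $Q$ satisfies*
$$
\mathbb E\,Q|g-\ell_h|\le Q\ell_h-V(Q)+\frac{10R(k)}k .
$$

**Theorem 5.4 (Guarantee of $\mathsf{CBag}$).** *Under Assumption 5.1, with the parameters of Section 4.2, let*
$$
\epsilon_n=3r(m)+\frac{42R(m)}n+170(J+1)\sqrt{\frac{R(K)L}n}+\frac{768KL}n .
$$
*With probability at least $1-\delta$, the following hold together.*

- *(a) Every $(\pi,u)\in\mathcal C$ satisfies $F(\pi)\le u$ coordinatewise.*
- *(b) Every $\lambda\in\Delta_S$ satisfies $\lambda^\top u(\lambda)\le V(P_\lambda)+\epsilon_n$.*
- *(c) For every distribution $\pi'$ on $\mathcal H$, some $(\pi,u)\in\mathcal C$ satisfies $u\le F(\pi')+\epsilon_n\mathbf 1$.*

*Consequently, $\mathsf{CBag}$ $(\epsilon_n,\delta)$-learns the front.*

By (a) and (b), the plain bagged rule $\pi_\lambda$ is already $\epsilon_n$-optimal for all weighted sums at once.

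**Corollary 5.5 (Sample Complexity).** *Let $\epsilon\in(0,1)$ and $m=m(\epsilon/6)$. For a universal constant $C_1$, $\mathsf{CBag}$ $(\epsilon,\delta)$-learns the front whenever*
$$
n\ge C_1\Big(\frac{R(m)}\epsilon+\frac{R(K)\,L\ln^2(2K)}{\epsilon^2}\Big).
$$
*For regular $r$ this gives (1), and in particular*
$$
n=\widetilde O\big(m+\min\{S/\epsilon^2,\ m/\epsilon\}\big).
$$

Here and below, a tilde hides logarithms of $S$, $m$, $1/\epsilon$ and $1/\delta$.

**2) The lower bound:** Neither term in (1) can be improved, for any regular curve.

**Theorem 5.6 (Tightness for Every Regular Curve).** *There are universal constants $c,C>0$ with the following property. Let $r$ be regular, $S\ge3$ and $0<\epsilon<1/C$. Put $m=m(C\epsilon)$ and $K=\min\{S,m\}$.*

- *(a) There is a problem with curve $r$ on which $(\epsilon,1/4)$-learning the front requires*
$$
n\ge c\Big(m+\frac{K\,r(K)}{\epsilon^2}\Big),
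$$
*even if only Chebyshev preferences must be served.*
- *(b) If $S\ge2m+1$, there is a problem with curve $r$ on which $n\ge cm/\epsilon$ is required, even if only weighted sums must be served.*

Only one objective in each hard instance is random. The theorem therefore applies to both shared and separate samples.

**Corollary 5.7 (Polynomial Curves).** *Fix $\alpha\ge1$, and let $r(t)=\min\{1,(d/t)^{1/\alpha}\}$ with $d\ge1$. For $S\ge3$, $\epsilon<1/C$ and $\delta=1/4$, the worst-case sample complexity of front learning over problems with curve $r$ is*
$$
\widetilde\Theta\Big(\frac d{\epsilon^\alpha}+\frac{\min\{S,\ d^{1/\alpha}S^{1-1/\alpha},\ d\,\epsilon^{1-\alpha}\}}{\epsilon^2}\Big).
$$

For fast rates, where $\alpha=1$, the cost is $\widetilde O(d/\epsilon^2)$ for every $S$. This covers bounded, strongly convex, Lipschitz losses in any dimension.

For $\alpha\ge2$, the front costs no more than one objective, up to logarithms, as long as $S\le d\,\epsilon^{-\alpha(\alpha-2)/(\alpha-1)}$. Beyond this point the worst-case cost grows as $S^{1-1/\alpha}$, until it saturates at $d/\epsilon^{\alpha+1}$. Such curves arise, for example, from mirror descent on $\ell_\alpha$ balls (Nemirovski and Yudin 1983).

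## 6 Conclusion

In the general setting of learning, the single-objective learning curve determines the worst-case cost of the whole Pareto front. The overhead is at most $\widetilde O(1/\epsilon)$, and this factor is attained for every regular curve. Tightness is in the worst case: particular problems, such as VC classes, are cheaper. Our proof uses that the base rule takes values in the class it competes with. The corresponding question for improper rules remains open, as do the exact logarithmic factors.

## Appendix A: Theoretical proofs

### A.1 Proof of Lemma 5.2

Fix $Q$. Put $\phi(t)=tV(Q)-\mathbb EM(z_1,\dots,z_t)$, with $\phi(0)=0$, and let $\Phi(b)=\max_{0\le t\le b}\phi(t)$.

Let $1\le t\le2b$. Draw $z_1,\dots,z_t$ from $Q$, and draw $b$ independent uniform indices from $[t]$. Let $I$ be the set of these indices, and let $h$ be the output of $A$ on the $b$ indexed examples. Given $z$, these examples are i.i.d. from the empirical distribution of $z$. Hence
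$$
\mathbb E\sum_{i=1}^t\ell(h,z_i)\le\mathbb EM(z_1,\dots,z_t)+t\,r(b).
$$

Now condition on the indices instead. For $i\notin I$, the example $z_i$ is independent of $h$, so its expected loss is at least $V(Q)$. Since $h\in\mathcal H$, the total loss on $I$ is at least $M((z_i)_{i\in I})$. As $|I|\le b$, this gives
$$
\mathbb E\sum_{i=1}^t\ell(h,z_i)\ge tV(Q)-\Phi(b).
$$

Together, the two inequalities yield $\Phi(2b)\le\Phi(b)+2b\,r(b)$. We have $\Phi(1)\le1$, so $\Phi(2)\le3$. For $i\ge1$, monotonicity of $r$ gives $2^{i+1}r(2^i)\le4\big(R(2^i)-R(2^{i-1})\big)$. By induction, $\Phi(2^j)\le4R(2^{j-1})$ for all $j\ge1$. For $k\ge2$, choose $j$ with $2^{j-1}<k\le2^j$ to get $\Phi(k)\le4R(k)$. The case $k=1$ is immediate. ∎

### A.2 Proof of Lemma 5.3

Fix $z_1,\dots,z_k$ and write $l_t=\ell(h,z_t)$, so that $|y_t-l_t|\le1/k$. Run (2) for all $k$ steps. Since $\Psi_{t-1}(a_{<t})$ is the mean of $\Psi_t(a_{<t},0)$ and $\Psi_t(a_{<t},1)$,
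$$
\Psi_t(a_{\le t})-\Psi_{t-1}(a_{<t})=(a_t-\tfrac12)\hat y_t .
$$
The choice of $a_t$ gives $(a_t-\frac12)(\hat y_t-y_t)=\frac12|\hat y_t-y_t|$. Summing over $t$ and using $M(z,a)\le\sum_ta_tl_t$, we obtain
$$
\begin{aligned}
\tfrac12\sum_t|\hat y_t-y_t|
&=M(z,a)-\Psi_0-\sum_t(a_t-\tfrac12)y_t\\
&\le\sum_ta_tl_t-\Psi_0-\sum_t(a_t-\tfrac12)l_t+\tfrac12\\
&=\tfrac12\sum_tl_t-\Psi_0+\tfrac12 .
\end{aligned}
$$
Therefore $\sum_t|\hat y_t-l_t|\le\sum_tl_t-2\Psi_0+2$.

Now let the $z_t$ be i.i.d. from $Q$. The quantity $\Psi_0$ averages $M$ over a uniformly random subset of $[k]$, whose mean size is $k/2$. Lemma 5.2 gives $\mathbb E\Psi_0\ge\frac k2V(Q)-4R(k)$. Since $R(k)\ge1$,
$$
\mathbb E\sum_t|\hat y_t-l_t|\le k\big(Q\ell_h-V(Q)\big)+10R(k).
$$
Given $\theta$, the function $g$ does not depend on $z_\theta$, and $g(z_\theta)=\hat y_\theta$. So $\mathbb E\,Q|g-\ell_h|=\frac1k\mathbb E\sum_t|\hat y_t-l_t|$, which proves the lemma. ∎

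### A.3 Proof of Theorem 5.4

Let $\tilde P_s$ be the empirical distribution of column $s$ over all $n$ rows. Given $Z$, the $N$ examples of a trial are i.i.d. from $\tilde P_\lambda$. Since $|I|\le n/2$, we also have $\hat P_\lambda\le2\tilde P_\lambda$ as measures.

Let $\Omega$ collect the indices $i_t$, the numbers $\omega_t$, the sketch positions and the random seed of $A$. It is independent of $Z$. We use the same $\Omega$ for all $\lambda$.

**Step 1: One event controls all weights.** Condition on $\Omega$ and on the rows in $I$. This determines the chain $g_0,\dots,g_{J+1}$ for every $\lambda$, and the other rows remain i.i.d.

As $\lambda$ varies, $g_j$ takes at most $(S(2^j+1))^{2^j}\le(Sn)^{2^j}$ values for $j\in[J]$. The index $s_t$ is a nondecreasing function of $\omega_t$, so $(s_1,\dots,s_m)$ is determined by how often each index occurs. Thus $h$ takes at most
$$
\min\{S^m,(m+1)^S\}\le(Sn)^K\le(Sn)^{2^{J+1}}
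$$
values. For each $0\le j\le J$, there are therefore at most $(Sn)^{4\cdot2^j}$ triples $(s,g_j,g_{j+1})$.

Fix $s$ and $f:\mathcal Z\to[0,1]$. At least $n/2$ rows are unused. By Bernstein's inequality, with probability at least $1-2e^{-6\cdot2^jL}$,
$$
|(\hat P_s-P_s)f|\le\sqrt{2\beta_jP_sf}+\beta_j .
$$
This implies $P_sf\le2\hat P_sf+4\beta_j$. Hence, for both $\nu=P_s$ and $\nu=\hat P_s$,
$$
|(\hat P_s-P_s)f|\le2\sqrt{\beta_j\,\nu f}+4\beta_j .
$$
Apply this to the positive and negative parts of $g_{j+1}-g_j$, for all triples, and sum over $j$. We obtain an event $E$ on which
$$
|(\hat P_s-P_s)\ell_h|\le\min\{w(P_s),w(\hat P_s)\}\qquad\text{for all }s\text{ and all }\lambda.\tag{3}
$$
Its complement has probability at most
$$
4\sum_{j\ge0}\Big(\frac\delta{Sn}\Big)^{2^{j+1}}\le\frac\delta{2n}.
$$

By Markov's inequality, $\mathbb P(E^c\mid Z)\le1/n$ with probability at least $1-\delta/2$. For such $Z$, averaging (3) over $\Omega$ gives $F_s(\pi_\lambda)\le u_s(\lambda)$ for all $s$ and $\lambda$. Part (a) follows by linearity.

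**Step 2: The weighted width is small.** Suppose that the $N$ examples used to build a chain are i.i.d. from some $Q$. The hypothesis $h$ is independent of the sketch blocks and has expected excess risk at most $r(m)$. For $j\in[J]$, Lemma 5.3 gives
$$
2^j\,\mathbb E\,Q|g_j-\ell_h|\le2^jr(m)+10R(2^j)\le22R(K),
$$
where we used $2^j\le2K$ and $K\le m$. The final bound also holds trivially for $j=0$ and $j=J+1$. By the triangle inequality,
$$
\mathbb E\,Q|g_{j+1}-g_j|\le33R(K)/2^j,\qquad0\le j\le J .
$$
Let $\nu_1,\dots,\nu_S$ be possibly random distributions with $\sum_s\lambda_s\nu_s\le2Q$. Concavity of the square root gives
$$
\mathbb E\sum_s\lambda_sw(\nu_s)\le\Gamma:=85(J+1)\sqrt{\frac{R(K)L}n}+\frac{384KL}n.\tag{4}
$$

**Step 3: The loss on unused rows is nearly optimal.** Fix $Z$ and $\lambda$. Put $\tilde V=V(\tilde P_\lambda)$, and define
$$
c_i(h')=\sum_s\lambda_s\ell(h',z_{i,s})-\tilde V,\qquad B(I)=\sup_{h'\in\mathcal H}\Big(-\sum_{i\in I}c_i(h')\Big).
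$$
Then
$$
\hat P_\lambda\ell_h-\tilde V\le\frac{\sum_{i=1}^nc_i(h)}{n-|I|}+\frac{B(I)}{n-|I|}.
$$
The first numerator is nonnegative and has mean at most $n\,r(m)$. So the first term has mean at most $2r(m)$.

For the second term, condition on $|I|=t$, which makes $I$ a uniform $t$-subset of $[n]$. We compare it with sampling with replacement, following Hoeffding (1963). A set with the same law can be generated in two stages. First draw $t$ independent pairs $(i,s)$, with $i$ uniform and $s\sim\lambda$ independent of $i$. Then extend the set of drawn rows to a $t$-set uniformly at random.

Let $\zeta_1,\dots,\zeta_t$ be the corresponding examples, which are i.i.d. from $\tilde P_\lambda$. By symmetry, each row of the resulting set $I$ has conditional expected multiplicity one. Hence, for every $h'$,
$$
\mathbb E\Big[\sum_{b=1}^t\big(\ell(h',\zeta_b)-\tilde V\big)\,\Big|\,I\Big]=\sum_{i\in I}c_i(h').
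$$
Jensen's inequality and Lemma 5.2 give
$$
\mathbb E\big[B(I)\,\big|\,|I|=t\big]\le t\tilde V-\mathbb EM(\zeta_1,\dots,\zeta_t)\le4R(5m)\le20R(m).
$$
So the second term has mean at most $40R(m)/n$. Combining these bounds with (4), for $Q=\tilde P_\lambda$ and $\nu_s=\hat P_s$, we get
$$
\lambda^\top u(\lambda)\le V(\tilde P_\lambda)+2r(m)+\frac{40R(m)+1}n+\Gamma\qquad\text{for all }Z\text{ and }\lambda.\tag{5}
$$

**Step 4: The empirical optimum is never much too large.** For the analysis only, run the trial with $N$ fresh i.i.d. rows in place of the rows $i_1,\dots,i_N$. Denote its hypothesis and width by $h'$ and $w'$. Its examples are i.i.d. from $P_\lambda$, and its chains are independent of $Z$.

Step 1 now applies with all $n$ rows of $Z$ as the unused rows. Thus, with probability at least $1-\delta/2$ over $Z$, all $\lambda$ satisfy
$$
\begin{aligned}
V(\tilde P_\lambda)\le\mathbb E[\tilde P_\lambda\ell_{h'}\mid Z]
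&\le\mathbb E\Big[P_\lambda\ell_{h'}+\sum_s\lambda_sw'(P_s)\Big]+\frac1n\\
&\le V(P_\lambda)+r(m)+\Gamma+\frac1n .
\end{aligned}
$$
The last line uses (4) with $Q=P_\lambda$ and $\nu_s=P_s$. Together with (5), this proves (b).

**Step 5: From weighted sums to all preferences.** Let $\mathcal U$ be the compact convex hull of the vectors $u(\lambda)$. Every $\pi'$ satisfies $\lambda^\top F(\pi')\ge V(P_\lambda)$. By the minimax theorem and (b),
$$
\min_{u\in\mathcal U}\max_s\big(u_s-F_s(\pi')\big)=\max_{\lambda\in\Delta_S}\min_{u\in\mathcal U}\lambda^\top\big(u-F(\pi')\big)\le\epsilon_n .
$$
This is (c). If $(\pi,u)$ is selected for $\psi$, then (a) and (c) give
$$
\psi(F(\pi))\le\psi(u)\le\psi(F(\pi')+\epsilon_n\mathbf 1)\le\psi(F(\pi'))+\epsilon_n
$$
for every $\pi'$. ∎

### A.4 Proof of Theorem 5.6

**Step 1: The problem.** Let $1\le k\le m$, to be chosen below, and put $p=r(k)/8$. Regularity gives $pk\ge1/8$. Since $m\ge2$, it also gives
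$$
r(k)\ge r(m)\ge r(m-1)/2>C\epsilon/2.\tag{6}
$$

Take $\mathcal H=[-1,1]^k$, with inner product $\langle x,x'\rangle=\frac1k\sum_ix_ix_i'$ and the induced norm. Let $\Sigma\subseteq\{\pm1\}^k$ be a maximal set whose distinct elements have inner products at most $1/2$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-k/8}$ of the sign vectors. Hence $|\Sigma|\ge e^{k/8}$.

Put $\tau_\sigma(x)=4\langle\sigma,x\rangle-3\le1$. For distinct $\sigma,\sigma'\in\Sigma$ and $x\in\mathcal H$,
$$
\langle\sigma+\sigma',x\rangle\le1+\langle\sigma,\sigma'\rangle\le\tfrac32 .
$$
So $\tau_\sigma(x)+\tau_{\sigma'}(x)\le0$, and at most one $\tau_\sigma(x)$ is positive.

An example is either a pair $(i,y)\in[k]\times\{\pm1\}$ or a vector $\xi\in\{0,1\}^\Sigma$. Define
$$
\ell^0(x,(i,y))=p\|x\|^2+4p(1-yx_i),\qquad
\ell^0(x,\xi)=p\|x\|^2+\sum_{\sigma\in\Sigma}\xi_\sigma\,\tau_\sigma(x)_+^2 .
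$$
These losses are $2p$-strongly convex, take values in $[0,9/8]$, and satisfy $\ell^0(0,\cdot)\le4p$.

**Step 2: Its learning curve.** Fix any distribution. Let $x^*$ minimize its risk, and let $e(x)$ be the excess risk. Gradients with respect to the chosen inner product satisfy $\|\nabla\ell^0\|^2\le40p^2k+128\,\ell^0$. The optimal risk is at most $4p\le32p^2k$, so
$$
\mathbb E\|\nabla\ell^0(x,z)\|^2\le4136\,p^2k+128\,e(x).
$$

We use the weighted averaging argument of Lacoste-Julien et al. (2012). Run projected stochastic gradient descent from $0$ for $T$ steps, indexed by $t=t_0,\dots,t_0+T-1$, where $t_0=1024k$. Use step sizes $1/(pt)$, which are at most $1/128$. With $D_t=\mathbb E\|x_t-x^*\|^2$, strong convexity gives
$$
D_{t+1}\le\Big(1-\frac2t\Big)D_t-\frac{\mathbb Ee(x_t)}{pt}+\frac{4136k}{t^2}.
$$
Multiply by $t(t-1)$ and sum. Since $D_{t_0}\le1$,
$$
\sum_t(t-1)\,\mathbb Ee(x_t)\le p\,(t_0^2+4136kT).
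$$
The weights $t-1$ sum to at least $T^2/2$. For $T\ge k$, the weighted average of the iterates therefore has expected excess risk at most $C_0pk/T$, where $C_0=3\cdot10^6$. For $T<k$, the output $0$ has excess risk at most $4p$.

Regularity gives $p\min\{1,k/T\}\le r(T)$. Thus $\ell=\ell^0/C_0$ takes values in $[0,1]$ and has curve $r$. We continue to work with $\ell^0$, at accuracy $\epsilon'=C_0\epsilon$. By (6), we can choose $C$ so that $\epsilon'\le10^{-5}p$. By convexity, we may replace each output distribution by its mean.

**Step 3: The objectives.** Choose $k=\min\{\lfloor(S-1)/2\rfloor,m\}$, so that $K/4\le k\le K$. Use $2k$ objectives for the point masses at the pairs $(i,y)$. One further objective, indexed by $0$, draws independent coins
$$
\xi_\sigma\sim\mathrm{Bernoulli}(q_\sigma),\qquad q_\sigma\in\{2p-\mu,\ 2p+\mu\},
$$
where $0<\mu\le p$. Any remaining objectives repeat a point mass.

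We claim that identifying all the $q_\sigma$ with probability at least $3/4$ requires
$$
n\ge\frac{pk}{64\mu^2}.\tag{7}
$$
When all coins have the low bias, there is some $\sigma$ for which the answer "only $\sigma$ is high" has probability at most $1/(4|\Sigma|)$. When that answer is correct, it has probability at least $3/4$. The relative entropy of the second data law from the first is at most
$$
n\,\frac{(2\mu)^2}{(2p-\mu)(1-2p+\mu)}\le\frac{6n\mu^2}p .
$$
By data processing, it is at least $\frac34\ln(4|\Sigma|)-\ln2\ge3k/32$. This proves (7).

Now fix $\sigma\in\Sigma$. Write $q=q_\sigma$, $\tau=\tau_\sigma(x)$ and $\rho(\tau)=p(\tau+3)^2/16$. Since $\|x\|^2\ge\langle\sigma,x\rangle^2$,
$$
F_0(x)\ge\rho(\tau)+q\tau_+^2,\qquad\frac1k\sum_iF_{(i,\sigma_i)}(x)\ge\rho(\tau)+p(1-\tau).\tag{8}
$$
For $\tau\in[0,1]$, both are equalities at $x=\frac{\tau+3}4\sigma$, where the $k$ averaged risks coincide. Note that $\rho'\le p/2$ for $\tau\le1$, and $\rho'\ge0$ for $\tau\ge0$.

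**Step 4: Chebyshev preferences reveal every coin.** Consider the maximum of $F_0$ and the $k$ risks $F_{(i,\sigma_i)}$. By (8), it is at least
$$
\chi(\tau)=\rho(\tau)+\max\{q\tau_+^2,\ p(1-\tau)\},
$$
and every value $\chi(\tau)$ with $\tau\in[0,1]$ is attained. Put $\chi_0=\rho(1/2)+p/2$.

- Suppose $q=2p+\mu$. Every $\tau\ge1/2$ has $\chi(\tau)\ge\chi_0+\mu/4$. At $\tau=\frac12-\frac\mu{8p}$, both terms in the maximum are at most $p/2+\mu/8$. Hence $\chi\le\chi_0+\mu/8$ there.
- Suppose $q=2p-\mu$. The function $\rho(\tau)+p(1-\tau)$ is decreasing, so every $\tau\le1/2$ has $\chi(\tau)\ge\chi_0$. At $\tau=\frac12+\frac\mu{16p}$, both terms in the maximum are at most $p/2-\mu/16$, and $\rho\le\rho(1/2)+\mu/32$. Hence $\chi\le\chi_0-\mu/32$ there.

Take $\mu=33\epsilon'\le p$. An $\epsilon'$-optimal output $x$ then reveals $q_\sigma$ through the sign of $\tau_\sigma(x)-\frac12$. A front learner does this for all $\sigma$ together, with probability at least $3/4$. By (7),
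$$
n\ge\frac{k\,r(k)}{512\,(33C_0\epsilon)^2}=\Omega\Big(\frac{K\,r(K)}{\epsilon^2}\Big).\tag{9}
$$

**Step 5: The term $m$.** For this step, take $k=m$ in Step 1. Let one objective be uniform on $\{(i,\sigma_i):i\in[k]\}$, where $\sigma$ is uniform on $\{\pm1\}^k$. Let the other objectives be fixed point masses. The excess risk of the first objective is
$$
\frac pk\sum_i(x_i^2+3-4\sigma_ix_i).
$$
Each summand lies in $[0,8]$, and has conditional mean at least $3$ if coordinate $i$ was not observed. If $n\le k/8$, the expected excess risk is therefore at least $21p/8$. A successful learner would make it at most $\epsilon'+2p$, a contradiction. So $n>m/8$. The harder of this problem and the one in (9) proves (a).

**Step 6: Weighted sums.** Suppose $S\ge2m+1$, so that $k=m$ in Step 3, and take $\mu=p$. Give weight $1/2$ to objective $0$ and weight $1/(2k)$ to each $(i,\sigma_i)$. By (8), the weighted risk is at least
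$$
\rho(\tau)+\tfrac q2\tau_+^2+\tfrac p2(1-\tau),
$$
with equality attainable for $\tau\in[0,1]$. This function is $(p/8)$-strongly convex. Its minimizer $p/(p+8q)$ equals $1/9$ if $q=p$, and $1/25$ if $q=3p$.

An output on the wrong side of $\tau=0.075$ therefore has excess risk at least $\frac p{16}(0.035)^2>\epsilon'$. The learner again identifies every coin, and (7) gives
$$
n\ge\frac k{64p}=\frac m{8r(m)}\ge\frac m{8C\epsilon}.
$$
This proves (b). ∎

### A.5 Proofs of Corollaries 5.5 and 5.7

For Corollary 5.5, we have $m\ge2$ and $3r(m)\le\epsilon/2$. Since $r(t)>\epsilon/6$ for $t<m$, we also have $R(t)\ge t\epsilon/12$ for all $t\le m$. Hence
$$
m\le\frac{12R(m)}\epsilon,\qquad\frac K\epsilon\le\frac{12R(K)}{\epsilon^2}.
$$
For large enough $C_1$, the stated condition therefore gives $n\ge10m$ and makes the other terms of $\epsilon_n$ sum to at most $\epsilon/2$. For regular $r$, use $R(t)\le t\,r(t)(1+\ln t)$ and $K\,r(K)\le\min\{S,\ m\,r(m)\}\le\min\{S,m\epsilon\}$.

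For Corollary 5.7, the curve is regular. Both $m(\epsilon/6)$ and $m(C\epsilon)$ are $\Theta(d\epsilon^{-\alpha})$, with constants depending on $\alpha$. Also $t\,r(t)=\min\{t,\ d^{1/\alpha}t^{1-1/\alpha}\}$. Substituting into Corollary 5.5 and Theorem 5.6 gives the claim. ∎
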